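# A Short Convergence Proof for Distribution-Level AirComp in Wireless Bayesian Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Over-the-air computation (AirComp) lets a base station aggregate the local posteriors of Bayesian federated learning (FL) through simultaneous transmissions. Hong, Seo, and Lee bound the expected cost decrease of such a scheme over $T$ rounds in terms of gradient norms, channel noise, and update distortion. Their proof, however, uses a norm inequality that can fail under heterogeneous data. We give a short proof that computes the remainder in each phase exactly and determines its sign from a single square. It yields their bound, with its original constants, for every power allocation when $T\ge\Lambda^2/4$, where $\Lambda$ is the smoothness constant. Under the power control and power scaling that they use, it yields the bound for every $T$. Two-device examples show that the unrestricted statement is false and that our thresholds cannot be relaxed. We also give a corrected bound that needs no restriction.

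## I. Introduction

Federated learning (FL) trains a shared model on data that remain on edge devices [1]. In wireless networks, over-the-air computation (AirComp) lowers its uplink cost by letting the channel add the local updates [2]. The resulting sum is inexact, because the receiver adds noise and devices with weak channels must shrink their updates.

The effect of these errors on conventional FL is well studied. Cao *et al.* [3] bound the optimality gap through the bias and mean squared error of the aggregate, and Hong, Park, and Choi [4] treat power-induced distortion without convexity. In optimization, the closest results are the inexact descent inequalities of Schmidt and Le Roux [5, Sec. 4], Ajalloeian and Stich [6, Lemma 2], and Li *et al.* [7, Lemma 2].

Hong, Seo, and Lee [8] extend AirComp to Bayesian FL by aggregating the precision and the mean of a Gaussian posterior in two phases. Their main result [8, Theorem 1] is a lower bound on the expected cost decrease. Its derivation estimates the first- and second-order terms separately, and one of these estimates requires the gradient and the distortion to have a nonnegative inner product. This can fail when devices pull in opposite directions.

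This paper proves the bound without those separate estimates. It makes three contributions.

- *Short Proof:* All $2T$ phases are treated at once. After smoothness is applied, the proof consists of one identity and the nonnegativity of a square. No lemma from [8] or elsewhere is invoked.
- *Bounds for Every Horizon:* The same identity gives the original bound for all $T$ under the power control and scaling of [8]. A change of one coefficient gives a bound for all $T$ and all power allocations.
- *Sharp Conditions:* Theorem 1 of [8] is stated without a condition on $T$ or on the power scaling. We disprove that unrestricted form within the channel model of [8], and show that both of our thresholds are best possible.

Section II compares the available arguments, and Section III fixes the model. Section IV states the results, and Section V concludes. The two theorems are proved in the appendices.

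## II. Background & Preliminaries

### A. Inexact Gradient Steps

Let $f$ be $\Lambda$-smooth with gradient $\mathbf g$ at $\mathbf x$. Put $\mathbf x^+=\mathbf x-\eta(\mathbf g-\boldsymbol\xi)$ and $a=\Lambda\eta$. The standard starting point, shared by [5]–[8] and this paper, is

$$
\frac2\eta\big(f(\mathbf x)-f(\mathbf x^+)\big)\ge 2\mathbf g^\top(\mathbf g-\boldsymbol\xi)-a\|\mathbf g-\boldsymbol\xi\|^2. \tag{1}
$$

Li *et al.* [7] write the right-hand side as

$$
\|\mathbf g\|^2-\|\boldsymbol\xi\|^2+(1-a)\|\mathbf g-\boldsymbol\xi\|^2. \tag{2}
$$

For $a\le1$, dropping the last term gives the estimate underlying [6].

### B. Comparison of Arguments

The bound of [8] has $(1-a)\|\mathbf g\|^2-(1+a)\|\boldsymbol\xi\|^2$ in place of the right-hand side of (1). It is derived there from the arithmetic–geometric mean inequality together with

$$
\|\mathbf g-\boldsymbol\xi\|^2\le\|\mathbf g\|^2+\|\boldsymbol\xi\|^2,
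$$

which is false whenever $\mathbf g^\top\boldsymbol\xi<0$.

Standard tools offer three repairs. Inserting a factor of two changes the coefficients to $1\mp2a$ and so weakens the theorem. The argument of [6] retains the coefficients, but only for $a\le1$. Starting from (2), one can reach $a\le2$ by splitting on the sign of $1-a$, estimating the last term, and then comparing coefficients.

We instead subtract the target expression from the right-hand side of (1) and apply, once,

$$
4\,\mathbf x^\top\mathbf y\ge-\|\mathbf x-\mathbf y\|^2, \tag{3}
$$

which is just $\|\mathbf x+\mathbf y\|^2\ge0$. This covers $0\le a\le2$ with no sign split and no intermediate bound. It also exposes the term that must be controlled when $a>2$. The ingredients are classical, and the simplification lies in how they are grouped.

## III. System Model

We use the setting of the convergence analysis in [8, Sec. V-A], with one local step and one OFDM symbol of $d$ sub-channels per phase. Device $k\in\{1,\dots,K\}$ has weight $\pi_k>0$, where $\sum_k\pi_k=1$, and cost $L_k(\boldsymbol\nu,\boldsymbol\rho)$. Here $\boldsymbol\nu$ is the mean parameter and $\boldsymbol\rho$ is the precision parameter. As in that analysis, the costs are fixed differentiable functions on $\mathbb R^d\times\mathbb R^d$, and $L=\sum_k\pi_kL_k$.

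### A. Two-Phase Updates

Round $t$ updates $\boldsymbol\rho$ and then $\boldsymbol\nu$. We number the phases $j=0,\dots,2T-1$ and set

$$
\boldsymbol\theta_{2t}=(\boldsymbol\nu_t,\boldsymbol\rho_t),\qquad \boldsymbol\theta_{2t+1}=(\boldsymbol\nu_t,\boldsymbol\rho_{t+1}).
$$

The active block is $\boldsymbol\rho$ for even $j$ and $\boldsymbol\nu$ for odd $j$. Let $\mathbf g_{j,k}$ be the gradient of $L_k$ in the active block at $\boldsymbol\theta_j$, and define

$$
\mathbf g_j=\sum_k\pi_k\mathbf g_{j,k},\qquad G_j=\sum_k\pi_k\|\mathbf g_{j,k}\|^2.
$$

The local update is $\boldsymbol\Delta_{j,k}=-\eta\mathbf g_{j,k}$, and the average update power is $\bar\delta_j=\eta^2G_j/d$.

### B. AirComp over Fading Channels

The channels $\mathbf h_{t,k}\sim\mathcal{CN}(0,r_k^{-\alpha}\mathbf I_d)$ are independent across devices and rounds, where $r_k$ is the link distance and $\alpha>0$. In phase $j$ of round $t$, device $k$ chooses amplitudes $\mathbf v_{j,k}\ge0$ subject to

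$$
\frac{\pi_k^2\gamma}{\bar\delta_j}\sum_{f=1}^d\frac{v_{j,k,f}^2}{|h_{t,k,f}|^2}\le P, \tag{4}
$$

where $\gamma>0$ is the power scaling coefficient. If $\bar\delta_j=0$, nothing is sent and the block is unchanged.

We call an allocation *attenuating* if $\mathbf v_{j,k}\le|\boldsymbol\Delta_{j,k}|$ entrywise. The optimized power control of [8] minimizes $\big\||\boldsymbol\Delta_{j,k}|-\mathbf v_{j,k}\big\|^2$ subject to (4). It is attenuating, since lowering an oversized entry reduces both the objective and the power.

The base station adds to the active block the real part of its rescaled received signal,

$$
\sum_k\pi_k\operatorname{sgn}(\boldsymbol\Delta_{j,k})\odot\mathbf v_{j,k}+\sqrt{\bar\delta_j/\gamma}\,\operatorname{Re}\mathbf z_j=-\eta(\mathbf g_j-\boldsymbol\xi_j)+\eta\mathbf n_j. \tag{5}
$$

Here $\mathbf z_j\sim\mathcal{CN}(0,\sigma_z^2\mathbf I_d)$ is independent noise, $\mathbf n_j=\sqrt{G_j/(d\gamma)}\operatorname{Re}\mathbf z_j$, and

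$$
\boldsymbol\xi_j=\frac1\eta\sum_k\pi_k\operatorname{sgn}(\boldsymbol\Delta_{j,k})\odot\big(\mathbf v_{j,k}-|\boldsymbol\Delta_{j,k}|\big)
$$

is the aggregated distortion. The real part is not written in [8], but it is needed to keep the parameters real.

Let $\mathbb E_j$ denote expectation conditional on everything determined before $\mathbf z_j$, including the current channels and amplitudes. With $\kappa=\sigma_z^2/\gamma$,

$$
\mathbb E_j\mathbf n_j=0,\qquad \mathbb E_j\|\mathbf n_j\|^2=\tfrac12\kappa G_j. \tag{6}
$$

We take $\mathbb EG_j$ and $\mathbb E\|\boldsymbol\xi_j\|^2$ to be finite, so that the bounds below are well defined.

## IV. Convergence Analysis and Sharpness

### A. Convergence Analysis

The only regularity condition is that of [8].

**Assumption 1 (Smoothness).** There are constants $\Lambda_\nu,\Lambda_\rho\ge0$ such that, for all $\boldsymbol\nu,\boldsymbol\rho,\mathbf s\in\mathbb R^d$,

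$$
\begin{aligned}
\big|L(\boldsymbol\nu+\mathbf s,\boldsymbol\rho)-L(\boldsymbol\nu,\boldsymbol\rho)-\nabla_\nu L(\boldsymbol\nu,\boldsymbol\rho)^\top\mathbf s\big|&\le\tfrac12\Lambda_\nu\|\mathbf s\|^2,\\
\big|L(\boldsymbol\nu,\boldsymbol\rho+\mathbf s)-L(\boldsymbol\nu,\boldsymbol\rho)-\nabla_\rho L(\boldsymbol\nu,\boldsymbol\rho)^\top\mathbf s\big|&\le\tfrac12\Lambda_\rho\|\mathbf s\|^2.
\end{aligned}
$$

Write $\Lambda_j$ for the constant of the active block, $a_j=\Lambda_j\eta$, and $\Lambda=\max\{\Lambda_\nu,\Lambda_\rho\}$. All sums over $j$ run from $0$ to $2T-1$.

**Theorem 1.** *Let Assumption 1 hold and let $\eta=1/\sqrt T$. Suppose that either*

*(i) $T\ge\Lambda^2/4$, with any power allocation and any $\gamma$; or*

*(ii) the allocation is attenuating and $\gamma\le2\sigma_z^2$, with any $T\ge1$.*

*Then*

$$
\begin{aligned}
\mathbb E\big[L(\boldsymbol\nu_0,\boldsymbol\rho_0)-L(\boldsymbol\nu_T,\boldsymbol\rho_T)\big]\ge{}&\frac1{2\sqrt T}\sum_j\Big(1-\frac{\Lambda_j}{\sqrt T}\Big)\mathbb E\|\mathbf g_j\|^2-\frac{\sigma_z^2}{2\gamma T}\sum_j\Lambda_j\,\mathbb EG_j\\
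&-\frac1{2\sqrt T}\sum_j\Big(1+\frac{\Lambda_j}{\sqrt T}\Big)\mathbb E\|\boldsymbol\xi_j\|^2.
\end{aligned} \tag{7}
$$

*Proof.* See Appendix A. ∎

Separating even and odd $j$ turns (7), term by term, into the inequality of [8, Theorem 1], with $\boldsymbol\xi_{2t}=\boldsymbol\xi_{\rho_t}$ and $\boldsymbol\xi_{2t+1}=\boldsymbol\xi_{\nu_t}$. The local gradients in the noise term are evaluated at the start of each phase, as in the proof given there.

Condition (i) is the usual step-size restriction $\eta\le2/\Lambda$. Condition (ii) covers the optimized power control with $\gamma=\sigma_z^2$, the value chosen in [8, Table II]. Changing one coefficient removes the need for either condition.

**Corollary 1.** *Let Assumption 1 hold, let $\eta=1/\sqrt T$, and put $c_j=2\max\{a_j-1,0\}$. For every $T\ge1$, every $\gamma$, and every power allocation,*

$$
\mathbb E\big[L(\boldsymbol\theta_0)-L(\boldsymbol\theta_{2T})\big]\ge\frac\eta2\sum_j\mathbb E\Big[(1-c_j)\|\mathbf g_j\|^2-(1+c_j)\|\boldsymbol\xi_j\|^2-\tfrac12a_j\kappa G_j\Big]. \tag{8}
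$$

*Proof.* Regroup the first line of (9) in Appendix A as in (2), following [7]. Use $(a_j-1)\|\mathbf g_j-\boldsymbol\xi_j\|^2\le c_j(\|\mathbf g_j\|^2+\|\boldsymbol\xi_j\|^2)$, take expectations, and sum over $j$. ∎

In particular, if $T\ge\Lambda^2$ and $L\ge L^*$, then $c_j=0$ and

$$
\frac1T\sum_j\mathbb E\|\mathbf g_j\|^2\le\frac1T\sum_j\mathbb E\|\boldsymbol\xi_j\|^2+\frac{2\big(\mathbb EL(\boldsymbol\theta_0)-L^*\big)}{\sqrt T}+\frac{\kappa}{2T^{3/2}}\sum_j\Lambda_j\,\mathbb EG_j.
$$

When the initial expected cost and the $\mathbb EG_j$ are uniformly bounded, the last two terms are $O(T^{-1/2})$. This confirms the conclusion of [8] that distortion is the only term that persists over long training.

### B. Sharpness of the Conditions

The conditions in Theorem 1 do not appear in [8]. The next result shows that they cannot simply be omitted, and that neither threshold can be improved.

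**Theorem 2.** *Fix $T\ge1$ and $P,\sigma_z^2>0$, and let $\eta=1/\sqrt T$.*

*(a) For every $\Lambda>2\sqrt T$, there are a coefficient $\gamma$ and an instance for which (7) fails.*

*(b) For every $\gamma>2\sigma_z^2$, there are a constant $\Lambda$ and an instance for which (7) fails.*

*These instances satisfy Assumption 1 and have $K=2$, $d=1$, Rayleigh fading, and the optimized power control of [8].*

*Proof.* See Appendix B. ∎

A noiseless single round shows the mechanism. Take $T=1$, equal weights, $L_1=2(\nu+3)^2$, $L_2=2(\nu-3)^2$, and $\nu_0=1$. Then $L=2\nu^2+18$, $\Lambda_\nu=4$, and $g=4$. If device 1 transmits in full and device 2 is silent, then $\xi=-4$ and $\nu_1=-7$. The left-hand side of (7) is $-96$, while the right-hand side is $-64$. Losing the opposing device doubles the step, and (7) underestimates the overshoot.

## V. Conclusion

The convergence bound for distribution-level AirComp follows from smoothness, one identity, and the sign of an explicit remainder. It holds with its original constants when $T\ge\Lambda^2/4$, and for all $T$ under attenuating power control with $\gamma\le2\sigma_z^2$. When both conditions fail, it can be false, and (8) provides a valid replacement.

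## Appendix A: Proof of Theorem 1

Fix a phase $j$, let $D=L(\boldsymbol\theta_j)-L(\boldsymbol\theta_{j+1})$, and omit the phase index elsewhere. Assumption 1 and the finite second moments make $D$ integrable. Apply Assumption 1 to the step (5) and average over the noise using (6):

$$
\begin{aligned}
\frac2\eta\,\mathbb E_jD&\ge2\mathbf g^\top(\mathbf g-\boldsymbol\xi)-a\|\mathbf g-\boldsymbol\xi\|^2-\tfrac12a\kappa G\\
&=(1-a)\|\mathbf g\|^2-a\kappa G-(1+a)\|\boldsymbol\xi\|^2+R,
\end{aligned} \tag{9}
$$

where expanding the squares gives

$$
R=\|\mathbf g-\boldsymbol\xi\|^2+2a\,\mathbf g^\top\boldsymbol\xi+\tfrac12a\kappa G.
$$

The decreases $D$ telescope. Hence, if $R\ge0$ in every phase, multiplying (9) by $\eta/2$, taking expectations, and summing gives (7).

Under (i) we have $a\le2$, so (3) gives

$$
R\ge\big(1-\tfrac a2\big)\|\mathbf g-\boldsymbol\xi\|^2\ge0.
$$

Under (ii), write $\mathbf v_k=\boldsymbol\tau_k\odot|\boldsymbol\Delta_k|$ with $\boldsymbol\tau_k\in[0,1]^d$. Then $\mathbf g-2\boldsymbol\xi=\sum_k\pi_k(2\boldsymbol\tau_k-\mathbf 1)\odot\mathbf g_k$, so $\|\mathbf g-2\boldsymbol\xi\|^2\le G$ by convexity. Applying (3) to $\mathbf g$ and $2\boldsymbol\xi$ gives $8\mathbf g^\top\boldsymbol\xi\ge-G$. Since $\kappa\ge\frac12$,

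$$
R\ge\tfrac a2\big(\kappa-\tfrac12\big)G\ge0.\qquad\blacksquare
$$

*Remark.* Case (i) does not use the last term of $R$. It therefore remains valid if $\mathbf n$ is assigned the full complex noise energy $\kappa G$, as in the calculation of [8]. Case (ii) uses the factor $\frac12$ in (6).

## Appendix B: Proof of Theorem 2

Let $b\in\{2,3\}$ and $\nu_0=\rho_0=1$, and set

$$
\pi_1=\frac{b+1}{2b},\qquad\pi_2=\frac{b-1}{2b},\qquad L_1=-L_2=\frac{b\Lambda}2\nu^2.
$$

Then $L=\Lambda\nu^2/2$ satisfies Assumption 1 with $\Lambda_\nu=\Lambda$ and $\Lambda_\rho=0$. The precision phases change nothing and contribute zero to both sides of (7). Put $a=\Lambda/\sqrt T$.

In the mean phase of round $t$, we have $g=\Lambda\nu_t$, and the local gradients are $bg$ and $-bg$. Thus $G=b^2g^2$ and $\bar\delta=\Delta_1^2=\Delta_2^2$. By (4), the optimized amplitudes are $v_k=\tau_{t,k}|\Delta_k|$ with

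$$
\tau_{t,k}=\min\Big\{1,\frac{|h_{t,k}|}{\pi_k}\sqrt{P/\gamma}\Big\}.
$$

Therefore $\xi=m_tg$, where

$$
m_t=\frac{b+1}2(1-\tau_{t,1})-\frac{b-1}2(1-\tau_{t,2}).
$$

The variable $m_t$ is bounded and independent of $\nu_t$, and its law does not depend on $t$. All second moments are finite, because

$$
\nu_{t+1}=\big(1-a(1-m_t)\big)\nu_t+ab\,|\nu_t|\operatorname{Re}z_{2t+1}/\sqrt\gamma.
$$

Since $L$ is quadratic with curvature $\Lambda$, (9) is an equality. The left-hand side of (7) minus its right-hand side is consequently

$$
\frac\eta2\sum_{t=0}^{T-1}\mathbb ER_{2t+1}=\frac{\eta\Lambda^2}2\,C\sum_{t=0}^{T-1}\mathbb E\nu_t^2,\qquad C=\mathbb E\big[(1-m_0)^2+2am_0\big]+\tfrac12a\kappa b^2.
$$

The last sum is positive because $\nu_0=1$, so (7) fails whenever $C<0$.

Let $r_1\to0$ and $r_2\to\infty$. Then $\tau_{0,1}\to1$ and $\tau_{0,2}\to0$ in probability, so $m_0\to-(b-1)/2$. Bounded convergence gives

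$$
C\longrightarrow\begin{cases}4-2a+\frac92a\kappa,&b=3,\\[2pt]\frac94-a(1-2\kappa),&b=2.\end{cases}
$$

In part (a) we have $a>2$, and the first limit is negative for sufficiently large $\gamma$. In part (b) we have $\kappa<\frac12$, and the second limit is negative for sufficiently large $\Lambda$. With these parameters fixed, $C<0$ for some finite positive distances $r_1,r_2$. ∎
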